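# Graph Decomposition and Constant-Factor k-Center Approximation in Linear Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The decomposition of Ceccarello, Pietracaprina, Pucci and Upfal approximates $k$-center on unweighted graphs within $O(\log^3 n)$, for $k=\Omega(\log^2 n)$, while traversing no more edges than a breadth-first search. The known constant-factor algorithms cost at least a logarithmic factor more. We ask whether a growing approximation ratio is the price of linear work, and show that it is not.

Fix $\epsilon>0$, and take a connected undirected graph with $n$ nodes, $m$ edges and positive word-sized integer lengths. On a word RAM, we decompose it into at most $k$ connected clusters of radius at most $6+\epsilon$ times the optimum $R^*$ in $O(m)$ expected time. We obtain ratio $2+\epsilon$ in $O(m(\log\log n)^2)$ expected time. On unweighted graphs, both algorithms run in $O(R^*\log^3 n)$ expected MapReduce rounds, with linear global memory and $n^{\Omega(1)}$ local memory.

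## 1 Introduction

On a very large network, the cost of an algorithm is largely determined by how many times it crosses each edge. This is the appeal of decompositions that grow disjoint clusters around random centers. A node is claimed only once, so the whole computation costs as much as one breadth-first search (BFS).

Ceccarello, Pietracaprina, Pucci and Upfal [4] showed that such a process can control the number of clusters and their radius together. Their algorithm `CLUSTER` starts new clusters whenever the uncovered part of the graph has halved. It gives an $O(\log^3 n)$-approximation to the *$k$-center* problem, which asks for $k$ nodes minimizing the largest distance $R^*$ from a node to its nearest center. Ratio 2 is attainable in near-linear time [5, 20], but those algorithms may scan each edge a logarithmic number of times, or more, for every guess of the radius. This raises a question: *how good can a decomposition into $k$ clusters be if it must be found with the work of a constant number of searches?*

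We show that it can be optimal up to a constant, for every $k$ and also on weighted graphs. For fixed $\epsilon>0$, on connected undirected graphs with positive word-sized integer lengths, we obtain ratio $6+\epsilon$ in $O(m)$ expected word-RAM time. To our knowledge, no constant-factor approximation in linear time was known, even for unweighted graphs. In the same setting we obtain ratio $2+\epsilon$ in $O(m(\log\log n)^2)$ expected time, whereas any ratio below 2 is NP-hard [13]. The bounds on the number of clusters and on their radius always hold. Only the running time is random.

There are two separate overheads to remove. The first arises when the radius $R$ is given. Halving the uncovered nodes need not make the next search cheaper, since the few that remain may be connected through most of the graph. We therefore measure progress by the volume of their $R$-neighborhood, and sample centers according to their share of that volume. Clusters started in batches and frozen at radius $R$ then reveal, in one pass, well-separated centers that eliminate a constant fraction of the volume in expectation.

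The second overhead is the search for $R$. Here we use the halving rule of `CLUSTER` to produce residual problems of geometrically decreasing size, and we solve them in reverse order. Each solution leaves only a constant number of radii to try in the next larger problem.

Section 2 reviews related results. Section 3 gives the clustering algorithms for a known radius. Section 4 estimates the radius and derives the $k$-center approximations. Section 5 treats the MapReduce implementation, and Section 6 concludes.

## 2 Previous work

The classical 2-approximations for $k$-center are due to Gonzalez [8] and to Hochbaum and Shmoys [12]. Like most later work, we use the latter's reduction to finding well-separated centers for a guessed radius.

On graphs, Thorup [20] obtained ratio 2 in $\tilde O(m)$ time. Eppstein, Har-Peled and Sidiropoulos [5] give expected bounds of $O(m\log n)$ per radius and $O(m\log n\log\Phi)$ overall, for integer lengths and spread $\Phi$. Abboud et al. [1] give a simple $(2+\epsilon)$-approximation that takes $O(m\log n+n\log^2 n)$ expected time per radius. Forster et al. [7] obtain ratio $2+\epsilon$ deterministically in $\tilde O(m/\epsilon)$ time, and Forster and Grösbacher [6] simplify and parallelize Thorup's algorithm. All these bounds exceed $m$ by at least a factor $\log n$. Linear expected time is known in Euclidean spaces of fixed dimension [11], where it also comes from running a decision procedure on shrinking instances.

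Among linear-work decompositions, that of Miller, Peng and Xu [16] is designed to cut few edges, while `CLUSTER` [4] is designed to have few clusters. An iteration of `CLUSTER`$(\tau)$ selects $s=4\tau\log n$ uncovered nodes in expectation, and grows all clusters until half of the uncovered nodes are covered.

A sharper analysis of `CLUSTER` cannot give a constant ratio. Consider a path and $\tau\le\sqrt n$. With probability $1-o(1)$, every iteration selects $\Theta(s)$ centers, so the first one creates a cluster of radius $\Omega(n/s)$. A growing step covers $O(s\log n)$ nodes. Thus, while $n^{3/4}$ nodes remain uncovered, an iteration leaves at least a quarter of them uncovered. Hence $\Omega(s\log n)$ clusters are created, and that many centers could achieve radius $O(n/(s\log n))$.

Several of our tools are adapted from elsewhere. Lemma 2 is a weighted version, requiring no knowledge of degrees, of an argument of Balliu et al. [3]. They show that a step in the style of Luby [15] brings a constant fraction of the nodes within two hops of an independent set. The sampling schedule of Section 3.1 follows [2, 6, 20]. Lemma 3 adapts the lazy propagation with periodic resynchronization of Górkiewicz and Karczmarz [10], which was applied to $k$-center in [7]. Our gain there comes from inserting the centers in polylogarithmically many batches, all selected with linear total work. Lemma 4 is a form of the cluster-merging argument in [4].

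## 3 Clustering algorithm

Let $G=(V,E)$ be a connected simple undirected graph with positive integer edge lengths $\mathrm{len}(\cdot)$, and let $1\le k<n$. We use a randomized word RAM with $\Omega(\log n)$-bit words and the usual arithmetic operations. Logarithms are binary.

For $X\subseteq V$, let $\mathrm{vol}(X)$ be the sum of the degrees of its nodes, and let $B(X,R)$ be the set of nodes at distance at most $R$ from $X$. Two nodes *conflict* if their balls of radius $R$ intersect. A set in which no two distinct nodes conflict is an *$R$-packing*. No center is within distance $R$ of two nodes of an $R$-packing, so

$$\text{if some $R$-packing has more than $k$ nodes, then } R^*>R. \tag{1}$$

We call $G$ *rounded* if its lengths are at most $n^{O(1)}$ and take $O(\log n)$ distinct values. Unweighted graphs are rounded. We assume that $G$ is rounded until Section 4.1, where the assumption is removed.

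Our basic operation is a *growth*, which is a run of Dijkstra's algorithm from a list of sources with integer start times. It begins with one event per source and processes events $(\theta,y)$ by nondecreasing time $\theta$. If $y$ has not been scanned in this growth and the event passes an admission test, then $y$ is *scanned*. It receives time $\theta$, joins the cluster of the source from which the event descends, and creates the event $(\theta+\mathrm{len}(y,z),z)$ for each neighbor $z$. All other events are discarded. To *grow to radius $R$* means to use start times 0 and to require $\theta\le R$.

Our admission tests take constant time, and a test that rejects an event also rejects all later events for the same node. Therefore

$$\text{the times of two adjacent scanned nodes differ by at most the length of their edge.} \tag{2}$$

**Lemma 1.** *On a rounded graph, a growth with equal start times takes time linear in the number of sources plus the volume of the scanned nodes. With arbitrary start times bounded by $n^{O(1)}$, it takes $O(\sqrt n)$ additional time.*

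*Proof.* If necessary, radix sort the sources in base $\lceil\sqrt n\rceil$. As in [17], keep one FIFO queue for the sources and one for the events created by each edge length. Every queue is sorted, so the next event is the smallest of $O(\log n)$ queue heads. By [18], a set of $s$ integers of $\omega$ bits, where $\omega$ is the word size, supports insertion, deletion and minimum in $O(1+\log s/\log\omega)$ time. For $s=O(\log n)$ this is constant. ∎

After a growth to radius $R$, the cluster of a source $u$ is contained in $B(u,R)$. We call the cluster *full* if it equals $B(u,R)$. This holds exactly when there is no edge $(x,y)$ with $x$ inside the cluster, $y$ outside it, and $\mathrm{time}(x)+\mathrm{len}(x,y)\le R$. Necessity is clear. Sufficiency follows from (2), by induction along shortest paths from $u$. Fullness can thus be tested within the cost of the growth.

In the rest of this section $R$ is a positive integer. A real radius is replaced by its floor, and if the floor is 0 we return all the given nodes. Algorithm `PACK` finds an $R$-packing that covers a given set $U$ with radius $6R$.

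> **Algorithm 1: `PACK`$(U,R)$**
>
> Set $S\gets\emptyset$. While $U\ne\emptyset$, execute the following *phase*. Then return $S$.
>
> 1. Grow to radius $R$ from all of $U$. Let $L=B(U,R)$, and let $w(u)$ be the volume of the cluster of $u$. Let $M$ be the least power of two with $M\ge2\,\mathrm{vol}(L)$.
> 2. Each $u\in U$ draws $\xi(u)$ independently and uniformly from $\{1,\dots,M\}$. Its *batch* $i(u)$ is the least $i\ge0$ with $\xi(u)\le 2^iw(u)$.
> 3. Regard all nodes as unclaimed. For $i=0,\dots,\log M$, grow to radius $R$ from the unclaimed nodes of batch $i$, admitting only unclaimed nodes. Scanned nodes become claimed.
> 4. Let $F$ be the set of centers of the full clusters of Step 3, and add $F$ to $S$.
> 5. Remove from $U$ the nodes within distance $6R$ of $F$ in the induced graph $G[L]$.

Consider one phase. For $u\in U$, let $N[u]$ be the set of nodes of $U$ that conflict with $u$, including $u$ itself. Call $z$ *isolated* if $i(v)>i(z)$ for every other $v\in N[z]$. In that case no other cluster of the same or an earlier batch can enter $B(z,R)$, so $z\in F$.

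**Lemma 2.** *Call $u\in U$ served if there are a node $y\in N[u]$ and an isolated node $z\in N[y]$. The expected total weight $w$ of the served nodes is at least $\mathrm{vol}(L)/36$.*

*Proof.* The weights are positive and sum to $\mathrm{vol}(L)$. Define

$$D(z)=\sum_{v\in N[z]}w(v),\qquad \sigma(y)=\sum_{z\in N[y]}\frac{w(z)}{D(z)}.$$

Call $y$ *good* if $\sigma(y)\ge1/2$, and let $U_0$ be the set of nodes $u$ for which $N[u]$ contains no good node. Since conflict is symmetric,

$$\sum_{u\in U_0}w(u)=\sum_{u\in U_0}\sum_{y\in N[u]}\frac{w(u)w(y)}{D(u)}\le\sum_{y\text{ not good}}w(y)\sigma(y)\le\frac{\mathrm{vol}(L)}2 .$$

It therefore suffices to show that, for a good $y$, the set $N[y]$ contains an isolated node with probability at least $1/18$.

Since $D(z)\le M/2$, there is an integer $j(z)\ge0$ with $M/4<2^{j(z)}D(z)\le M/2$. Call $z$ *early* if $i(z)\le j(z)$. These events are independent, and $z$ is early with probability $2^{j(z)}w(z)/M>w(z)/(4D(z))$. So $N[y]$ contains an early node with probability at least $1-e^{-\sigma(y)/4}\ge1-e^{-1/8}>1/9$.

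Fix an order of $N[y]$, and condition on $z$ being its first early node. For $v\ne z$, this either says nothing about $i(v)$ or bounds it from below. The conditional probability that $i(v)\le j(z)$ is thus at most $2^{j(z)}w(v)/M$. These bounds sum to at most $1/2$ over $v\in N[z]\setminus\{z\}$. Hence $z$ is isolated with conditional probability at least $1/2$. ∎

**Theorem 1.** *On a rounded graph, `PACK`$(U,R)$ returns an $R$-packing $S\subseteq U$ with $U\subseteq B(S,6R)$. In expectation it takes $O(1+\mathrm{vol}(B(U,R)))$ time and $O(\log n)$ phases.*

*Proof.* The full clusters of a phase are disjoint balls, so their centers do not conflict. Two conflicting nodes of $U$ are at distance at most $2R$ in $G[L]$, so Step 5 removes every node that conflicts with a node of $F$. Hence $S$ is an $R$-packing. A node leaves $U$ only when it is within distance $6R$ of $S$.

Steps 1, 3 and 5 each scan only nodes of $L$, and scan each of them at most once. By Lemma 1, a phase takes $O(\mathrm{vol}(L))$ time.

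Let $u$ be served through $y$ and $z$. Then $z\in F$, and $u$ is within distance $4R$ of $z$ in $G[L]$. Let $x$ belong to the cluster of $u$ in Step 1. Every $u'\in U$ with $\mathrm{dist}(u',x)\le R$ conflicts with $u$. It is therefore within distance $6R$ of $z$ in $G[L]$, and is removed. Thus $x$ does not belong to the set $L$ of the next phase.

The sets $L$ are nested, so by Lemma 2 each phase multiplies the expected volume of $L$ by at most $35/36$. Summing the geometric series gives the time bound. The probability of more than $j$ phases is at most $2m(35/36)^j$, which gives the bound on their number. ∎

### 3.1 Reducing the covering radius

The factor 6 in Theorem 1 is what makes $L$ shrink. To approach the factor 2, we work on the whole graph instead and maintain labels $\ell(v)$ that approximate the distance from $v$ to the current centers.

Let $0<\epsilon\le1$, and let $\nu$ be the least power of two with $\nu\ge n$. Set

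$$T=33\log\nu\,(\log\nu+1),\qquad h=\lfloor\log T\rfloor+1,\qquad \delta=\epsilon R/h .$$

Note that $h=O(\log\log n)$. For an integer $t\ge1$, let $t^-$ be obtained by clearing the lowest nonzero bit of $t$, and let $I_t=\{t^-+1,\dots,t\}$. These intervals are dyadic. Thus $j\in I_t$ implies $I_j\subseteq I_t$, and an integer lies in at most $h$ of the intervals $I_1,\dots,I_T$.

> **Algorithm 2: `NET`$(R,\epsilon)$**
>
> Set $S\gets\emptyset$ and $\ell(v)\gets4R$ for all $v$. At all times, let $U=\{v:\ell(v)>(2+\epsilon)R\}$.
>
> For $D=\nu,\nu/2,\dots,1$, run a *stage* of $33\log\nu$ iterations. Number the iterations of all stages consecutively as $t=1,\dots,T$. In iteration $t$:
>
> 1. Draw $\lceil |U|/(4D)\rceil$ nodes of $U$ independently and uniformly, and grow to radius $R$ from them. Let $F$ be the set of centers of the full clusters, and add $F$ to $S$.
> 2. For each $v\in F$, set $\ell(v)\gets0$ and record a *drop* of $v$.
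> 3. Let $X$ be the set of nodes with a drop recorded in an iteration of $I_t$. Grow from $X$, using the labels as start times. Admit $(\theta,y)$ if $y\in X$ or $\theta<\ell(y)-\delta$. When $y$ is scanned, set $\ell(y)\gets\theta$, and record a drop if $y\notin X$.
>
> If $U=\emptyset$ at the end, return $S$. Otherwise start again from scratch.

Labels never increase during a run, because each node of $X$ has an event at its own label. We may assume $R\le n^{O(1)}$, since one node suffices when $R$ exceeds the total edge length.

**Lemma 3.** *After every iteration, every node $y$ satisfies*

$$\min\{\mathrm{dist}(y,S),4R\}\le\ell(y)\le\mathrm{dist}(y,S)+\epsilon R .$$

*Steps 2 and 3 take $O(mh^2/\epsilon)$ time over the $T$ iterations.*

*Proof.* A label below $4R$ is the length of a walk from a center, which gives the first inequality.

Let $\ell_t$ denote the labels after iteration $t$, and put

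$$e_t=\max_{x,y}\bigl(\ell_t(y)-\ell_t(x)-\mathrm{dist}(x,y)\bigr)\ge 0.$$

Then $e_0=0$. We show that $e_t\le e_{t^-}+\delta$.

A node scanned in Step 3 of an iteration $j\in I_t$ has a drop in $I_j\subseteq I_t$, so it is also scanned in Step 3 of iteration $t$. Hence a node $z$ that is not scanned in that step has $\ell_t(z)=\ell_{t^-}(z)$.

Take a shortest path from $x$ to $y$. If all its nodes are scanned, (2) gives $\ell_t(y)\le\ell_t(x)+\mathrm{dist}(x,y)$. Otherwise, let $z$ be its first unscanned node. Either $z=x$, or the event sent to $z$ by its predecessor was rejected. In both cases, using (2) on the preceding nodes, $\ell_t(z)\le\ell_t(x)+\mathrm{dist}(x,z)+\delta$. Therefore

$$\ell_t(y)\le\ell_{t^-}(y)\le\ell_{t^-}(z)+\mathrm{dist}(z,y)+e_{t^-}\le\ell_t(x)+\mathrm{dist}(x,y)+e_{t^-}+\delta .$$

Since $t$ has at most $h$ nonzero bits, $e_t\le h\delta=\epsilon R$. Taking $x$ to be the center nearest to $y$ gives the second inequality.

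A drop lowers a label by more than $\delta$, so a node has at most $4h/\epsilon$ drops. A scan in iteration $t$ can be charged to a drop of the same node in $I_t$, and each drop is charged at most $h$ times. Each node is thus scanned at most $4h^2/\epsilon$ times. If the nodes are kept in a list ordered by most recent drop, $X$ is a prefix of the list. Lemma 1 now gives total time $O(mh^2/\epsilon+T\sqrt n)=O(mh^2/\epsilon)$. ∎

**Theorem 2.** *On a rounded graph, for $0<\epsilon\le 1$, `NET`$(R,\epsilon)$ returns an $R$-packing $S$ with $B(S,(2+\epsilon)R)=V$. In expectation it takes $O(m(\log\log n)^2/\epsilon)$ time and $O(\log^2n)$ iterations.*

*Proof.* By Lemma 3, the nodes of $U$ are at distance more than $2R$ from all earlier centers. Centers added together have disjoint full clusters. Hence $S$ is an $R$-packing. When $U=\emptyset$, the first inequality of Lemma 3 gives the covering bound.

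Define $N[u]$ as before, with respect to the current $U$. Call a stage *regular* if at its start $|N[u]|\le D$ for all $u\in U$. This then holds throughout the stage. The first stage is regular.

Consider an iteration of a regular stage, with $s=|U|>0$ and draws $z_1,\dots,z_q$, where $q=\lceil s/(4D)\rceil$. Suppose that $u\in U$ has $|N[u]|>D/2$. Let $\mathcal E_j$ be the event that $z_j\in N[u]$ and no other draw lies in $N[u]\cup N[z_j]$. These events are disjoint, and

$$\sum_j\Pr(\mathcal E_j)\ge q\cdot\frac{D}{2s}\cdot\Bigl(1-(q-1)\frac{2D}{s}\Bigr)\ge\frac1{16}.$$

If $\mathcal E_j$ occurs, then $z_j\in F$ and $\mathrm{dist}(u,z_j)\le2R$, so $u$ leaves $U$ by Lemma 3. The probability that $u$ ends the stage in $U$ with $|N[u]|>D/2$ is thus at most $(15/16)^{33\log\nu}\le\nu^{-3}$. By a union bound over nodes and stages, with probability at least $1-1/\nu$ all stages are regular and the stage with $D=1$ empties $U$. The expected number of runs is therefore at most 2.

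It remains to bound the cost of Step 1. We store $U$ in an array with constant-time deletion, so the step costs $O(1+\sum_j\mathrm{vol}(B(z_j,R)))$. In a regular stage, whatever the value of $z_j$, no other draw lies in $N[z_j]$ with probability at least $3/4$. The draws with this property are distinct members of $F$. Thus

$$\mathbb E\Bigl[\sum_j\mathrm{vol}(B(z_j,R))\Bigr]\le\tfrac43\,\mathbb E\bigl[\mathrm{vol}(B(F,R))\bigr].$$

The balls around all centers of a run are disjoint, so the regular stages contribute $O(m+T)=O(m)$ in expectation. The other stages contribute $O(mT/\nu)=O(m)$ in expectation. Lemma 3 bounds the remaining steps. ∎

## 4 Radius estimation

A binary search for $R^*$ would call `PACK` on the whole graph more than a constant number of times. We now estimate $R^*$ within a constant factor in linear expected time.

Let $G_R$ be the spanning subgraph formed by the edges of length at most $R$. A ball of radius $R$ lies within one component of $G_R$. Let $\lambda_1\ge\dots\ge\lambda_{n-1}$ be the edge lengths of a minimum spanning tree, which can be found in $O(m)$ expected time [14], and put $\lambda=\lambda_k$. The graph $G_R$ has $1+|\{j:\lambda_j>R\}|$ components, so

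$$\lambda\le R^*<n\lambda . \tag{3}$$

For $R\ge\lambda$, define $b(R)=|\{j<k:\lambda_j\le R\}|$. Then $G_R$ has $k-b(R)$ components. In other words, $b(R)$ centers are left over after giving one to each component. On an unweighted graph, $b(R)=k-1$.

Delete the $k-1$ longest tree edges, and let $A_0$ contain one node from each of the $k$ remaining subtrees. This set meets every component of $G_R$ for all $R\ge\lambda$. The following quantity is a variant of the benchmark $r(G,V',k)$ of [4], with a budget that depends on the radius.

**Definition 1.** *For $A\supseteq A_0$, let $\rho(A)$ be the least $R\ge\lambda$ such that $B(A\cup S,R)=V$ for some $S$ with $|S|\le b(R)$.*

Enlarging $A$ cannot increase $\rho(A)$, and $\rho(V)=\lambda$.

**Lemma 4.** *Suppose that $A$ meets every component of $G_R$ and that $B(A\cup S,R)=V$. For every integer $q\ge1$ there is $S'\subseteq S$ with $|S'|\le|S|/q$ and $B(A\cup S',3qR)=V$.*

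*Proof.* Join two nodes of $A\cup S$ if their distance is at most $3R$. Every node of $S$ is connected to $A$ in this auxiliary graph: follow a path of $G_R$ to $A$, replacing each node by its nearest node of $A\cup S$.

Classify the nodes of $S\setminus A$ by their hop distance from $A$ modulo $q$, and let $S'$ be the smallest of the $q$ classes. From any node of $S$, at most $q-1$ hops toward $A$ lead to $A\cup S'$. The covering radius is thus at most $R+3(q-1)R$. ∎

**Lemma 5.** $R^*/6\le\rho(A_0)\le12R^*$.

*Proof.* Let $R=\rho(A_0)$, with witness $S$. Choose $A\subseteq A_0$ with one node in each component of $G_R$, so that $|A|=k-b(R)$. The set $S\cup(A_0\setminus A)$ has at most $2b(R)$ nodes. Applying Lemma 4 to it with $q=2$ leaves at most $k$ centers in total, with radius $6R$.

Now let $R=R^*$, and take an optimal solution. Every component of $G_R$ contains one of its centers. A component with exactly one center lies within distance $2R$ of a node of $A_0$. The other components contain at most $2b(R)$ centers altogether, since $c\le2(c-1)$ for $c\ge2$. Lemma 4, with radius $2R$ and $q=2$, gives $\rho(A_0)\le12R$. ∎

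For $R\ge\lambda$, let `TEST`$(A,R)$ run `PACK`$(V\setminus B(A,R),R)$ and accept if the result has at most $b(R)$ nodes. Then

$$R\ge\rho(A)\ \Longrightarrow\ \text{the test accepts}\ \Longrightarrow\ \rho(A)\le6R . \tag{4}$$

For the first implication, the balls of the packing are disjoint and avoid $A$, so each contains its own node of a witness for $\rho(A)$. The second implication follows from Theorem 1.

The test involves only $Z=V\setminus A$. To grow from $A$, we give each node of $Z$ adjacent to $A$ a start time equal to the length of its shortest edge into $A$, and we admit only nodes of $Z$. The $R$-neighborhood of $V\setminus B(A,R)$ also lies in $Z$. The test therefore takes $O(\mathrm{vol}(Z)+\sqrt n)$ expected time.

> **Algorithm 3: `ESTIMATE`$(A)$**
>
> 1. If $A=V$, return $\lambda$. Otherwise let $Z=V\setminus A$.
> 2. For each of the $\min\{k-1,|Z|\}$ smallest entries of $\lambda_1,\dots,\lambda_{k-1}$, draw two nodes of $Z$ and give them that entry as start time. The draws are independent, with probabilities proportional to degree.
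> 3. Grow from the drawn nodes and from $A$, which starts at time 0. Let $t$ be the least time $t\ge\lambda$ by which at least half of the volume of $Z$ has been scanned. Let $A'$ consist of $A$ and the nodes scanned by time $t$.
> 4. If $t>20\lambda$ and `TEST`$(A,t/20)$ accepts, go back to Step 2.
> 5. Call `ESTIMATE`$(A')$, let $R'$ be its result, and set $R\gets9(t+6R')$.
> 6. While $R/2\ge\lambda$ and `TEST`$(A,R/2)$ accepts, set $R\gets R/2$. Return $R$.

Restricting the growth of Step 3 to $Z$ changes no arrival time, since a path through $A$ is no better than one that starts in $A$.

**Lemma 6.** *In each execution of Steps 2 and 3:*

*(a) $\rho(A)\le9(t+\rho(A'))$;*

*(b) $\Pr(t\le3\rho(A))\ge1/2$ and $\mathbb E[t]\le5\rho(A)$.*

*Proof.* (a) Let $R=t+\rho(A')$. Every node of $A'$ is within distance $t$ of $A$ or of one of the at most $2b(t)$ draws started by time $t$. Adding a witness for $\rho(A')$ gives at most $3b(R)$ nodes which, together with $A$, cover $V$ with radius $R$. Apply Lemma 4 with $q=3$.

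(b) Write $\rho=\rho(A)$, and take a witness $S$. Assign each node outside $B(A,\rho)$ to a node of $S$ within distance $\rho$. This forms $g\le\min\{b(\rho),|Z|\}$ nonempty groups, each of diameter at most $2\rho$ in $G$. If $g=0$, then $t\le\rho$.

Suppose that $g\ge1$. At least $2g$ draws start by time $\rho$, and a group containing one of them is completely scanned by time $3\rho$. If $t>3\rho$, some family of groups with more than half of the volume of $Z$ is therefore missed by all these draws. This has probability at most $2^g\cdot2^{-2g}=2^{-g}\le1/2$.

Finally, apply Lemma 4 with $q=g+1$ to the $g$ nodes of $S$ that have nonempty groups. It gives $B(A,3(g+1)\rho)=V$, so $t\le3(g+1)\rho$ always. Hence $\mathbb E[t]\le3\rho+3g2^{-g}\rho\le5\rho$. ∎

**Theorem 3.** *On a rounded graph, `ESTIMATE`$(A_0)$ takes $O(m)$ expected time and returns a value $\hat R$ with $R^*/36\le\hat R<24R^*$.*

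*Proof.* We show by induction that `ESTIMATE`$(A)$ returns a value $R$ with

$$\rho(A)/6\le R<2\rho(A).$$

Together with Lemma 5, this gives the stated bounds. The case $A=V$ is clear.

By induction and Lemma 6(a), Step 5 sets $R\ge\rho(A)$. By (4), each halving preserves $\rho(A)\le6R$. When Step 6 stops, either $R/2<\lambda$ or the test has rejected, and in both cases $R/2<\rho(A)$.

We now count the tests at one level of the recursion. If $t\le3\rho(A)$, Step 4 does not go back, because acceptance would imply $\rho(A)\le6t/20<\rho(A)$. By Lemma 6(b), Steps 2–4 are thus executed at most twice in expectation.

On leaving Step 4 we have $t\le20\rho(A)$, by (4). Also $R'<2\rho(A')\le2\rho(A)$. So Step 6 starts from $R\le288\rho(A)$ and never goes below $\rho(A)/6$. It therefore performs $O(1)$ tests.

A level thus takes $O(\mathrm{vol}(Z)+\sqrt n)$ expected time. The volume of $Z$ at least halves from one level to the next, so there are $O(\log n)$ levels. The total expected time, including radix sorting the $\lambda_j$, is $O(m+\sqrt n\log n)=O(m)$. ∎

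### 4.1 Approximation to k-center

We can now prove the main result, for graphs that need not be rounded. The radius of a cluster is measured along paths inside the cluster.

**Theorem 4.** *Fix $\epsilon>0$. Let $G$ be a connected undirected graph with positive word-sized integer lengths, and let $1\le k<n$. On a randomized word RAM, $V$ can be partitioned into at most $k$ connected clusters*

*(a) of radius at most $(6+\epsilon)R^*$, in $O(m)$ expected time;*

*(b) of radius at most $(2+\epsilon)R^*$, in $O(m(\log\log n)^2)$ expected time.*

*Proof.* Let $\eta\le1/8$ be a power of two that is sufficiently small in terms of $\epsilon$. Suppose first that $G$ is rounded. A *probe* at $R$ is a call to `PACK`$(V,R)$ in case (a), and to `NET`$(R,\eta)$ in case (b). It returns an $R$-packing of covering radius at most $\alpha R$, where $\alpha=6$ or $\alpha=2+\eta$, respectively.

Compute $\hat R$ by Theorem 3, and set $R_-=\hat R/24$ and $R_+=36\hat R$. Then $R_-<R^*\le R_+$, so by (1) a probe at $R_+$ returns at most $k$ nodes. Keep this packing.

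Now repeatedly probe the midpoint of $[R_-,R_+]$. If the packing has more than $k$ nodes, move $R_-$ to the midpoint, which preserves $R_-<R^*$ by (1). Otherwise move $R_+$ there and keep the new packing. After $O(\log(1/\eta))$ probes, $R_+\le(1+\eta)R_-$. A final growth from the kept packing gives at most $k$ connected clusters of radius at most $\alpha(1+\eta)R^*$.

For a general graph, compute $\lambda$ and let $\mu=\eta\lambda/n$. Note that (3) does not require $G$ to be rounded. Replace each length $x$ by $\lceil\min\{x,10n\lambda\}/\mu\rceil$, and round the result up to an integer with at most $1+\log(1/\eta)$ significant bits. The second rounding costs a factor of at most $1+\eta$. For fixed $\eta$, the new lengths are $O(n^2)$ and take $O(\log n)$ values, so the new graph is rounded.

A simple path of length at most $R^*$ now has length at most $(1+\eta)(R^*+\eta\lambda)/\mu\le(1+\eta)^2R^*/\mu$. In the decomposition of the new graph, each node is therefore joined to its center, inside its cluster, by a path of new length at most $\alpha(1+\eta)^3R^*/\mu$. By (3) this is less than $10n\lambda/\mu$, so the path contains no truncated edge. Its original length is then at most $\alpha(1+\eta)^3R^*$, which proves both bounds. ∎

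## 5 Distributed implementation and performance analysis

We turn to unweighted graphs and to the model $\mathrm{MR}(M_G,M_L)$ of [19], which is the setting of [4]. A computation proceeds in rounds, with $M_G$ words of global memory and $M_L$ words per reducer. We use the following result of [9, 19].

**Fact 1.** *Sorting and segmented prefix sums on $s$ items take $O(\lceil\log_{M_L}s\rceil)$ rounds with $M_G=\Theta(s)$.*

**Theorem 5.** *Fix $\epsilon,\gamma>0$, let $G$ be connected, undirected and unweighted, and let $1\le k<n$. With $M_G=\Theta(m)$ and $M_L=\Omega(n^\gamma)$, both decompositions of Theorem 4 can be computed in $O(R^*\log^3n)$ expected rounds. The expected total number of edge traversals made by the growths is $O(m)$ in case (a) and $O(m(\log\log n)^2)$ in case (b).*

*Proof.* Here $\lambda_j=1$ for all $j$, and $G_R$ is connected for $R\ge1$. Any $k$ nodes can serve as $A_0$, and neither a spanning tree nor rounding is needed.

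A growth proceeds in synchronous steps, each of which processes all events with the same time. Our proofs allow ties to be broken arbitrarily, so the sequential time bounds also bound the edge traversals.

A step needs a constant number of sorts and prefix sums on $O(m)$ items. The same holds for computing volumes, testing fullness and drawing a batch of nodes. Each of these operations takes $O(1)$ rounds by Fact 1. The memory is linear: the recursion of `ESTIMATE` is represented by the level at which each node joins $A$, and `NET` needs only the label and the latest drop of each node.

A phase of `PACK` takes $O(R\log n)$ steps, and an iteration of `NET` takes $O(R)$ steps. By Theorems 1 and 2, either algorithm takes $O(R\log^2n)$ expected rounds.

By Lemma 6(b) and the proof of Theorem 3, a level of `ESTIMATE` executes Steps 2–4 at most twice in expectation, each time with $\mathbb E[t]=O(\rho(A))$. It then makes $O(1)$ tests of radius $O(\rho(A))$. Since $\rho(A)\le12R^*$, the $O(\log n)$ levels take $O(R^*\log^3n)$ expected rounds. The final probes and the final growth have radius $O(R^*)$. ∎

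The analysis in [4] gives the same order of rounds, with high probability, and linearly many edge traversals. Case (a) meets both bounds in expectation while lowering the approximation ratio from $O(\log^3n)$ to $6+\epsilon$. It also removes the requirement $k=\Omega(\log^2n)$.

## 6 Conclusions

Linear expected work suffices to decompose a connected undirected graph into at most $k$ clusters whose radius is optimal up to a constant. An extra factor $(\log\log n)^2$ brings the ratio arbitrarily close to 2. We have not optimized the constants in the running times or evaluated the algorithms experimentally.

The main open question is whether ratio $2+\epsilon$ is attainable in linear time. Label maintenance in Lemma 3 is the only superlinear part of our algorithm, so any improvement there carries over directly. We also do not know whether a constant ratio can be obtained deterministically in linear time.
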